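\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\supp}{\mathit{sup}}

\title{Closure and Consistency in Deductive ASPIC$-$:\\
A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deductive ASPIC$-$ combines unrestricted rebuttal with a support relation that records applications of strict rules. Cramer and Bhadra stated that it satisfies closure, direct consistency and indirect consistency under every admissibility-based semantics. This statement cannot be proved as it stands: as Cramer and Friese have noted, closure can fail in the presence of axioms, i.e.\ formulas given by strict rules without antecedents. We give a short proof of a corrected statement. For a consistent argumentation system, the conclusions of every admissible set are directly consistent, and they are closed exactly when they include the axioms. The original claim therefore holds for precisely those consistent systems that have no axioms. We then treat all consistent systems by rewriting their strict rules, leaving the closure operator and the flattening construction unchanged. After this rewriting, both consistency postulates hold under every admissibility-based semantics. Closure then holds under the complete, grounded, preferred and stable semantics, and under every other admissibility-based semantics if the strictly derivable formulas are added to the conclusions.
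\end{abstract}

\section{Introduction}

Formal argumentation treats defeasible reasoning at two levels. At the abstract level, due to Dung~\cite{dung}, arguments are the vertices of an attack graph, and a semantics selects sets of them that can be accepted together. At the structured level, the graph is generated from inference rules. The rationality postulates of Caminada and Amgoud~\cite{ca} connect the two levels: the conclusions of the accepted arguments should be consistent and closed under the strict rules.

Whether the postulates hold depends on the notion of attack. ASPIC$-$~\cite{cmo} uses unrestricted rebuttal, which lets any defeasible argument be attacked on its conclusion, and under the preferred semantics this can destroy closure~\cite{cw}. Cramer and Bhadra~\cite{cb} responded with \emph{Deductive ASPIC$-$}. They record each application of a strict rule as a joint support and then \emph{flatten} the supports into attacks involving auxiliary vertices. Their main result \cite[Theorem~4.6]{cb} asserts closure, direct consistency and indirect consistency whenever the flattened graph is evaluated with an admissibility-based semantics.

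Cramer and Friese~\cite{cf} pointed out that the proof overlooks strict rules without antecedents, and that such rules can violate closure. They introduced another framework, Deductive ASPIC$^\ominus$, with its own labelling semantics in place of the flattening. It handles preferences and satisfies five postulates under a version of the preferred semantics. That result concerns a different semantics, and we know of no proof of the postulates for the flattening other than the incomplete one in~\cite{cb}.

Since the theorem of~\cite{cb} is false as stated, we cannot prove it verbatim. Example~\ref{ex:counter} refutes it under each of the four standard semantics. What we prove is that, for consistent systems, a missing axiom is the only way in which it can fail (Theorem~\ref{thm:main}). This gives the original statement, for all admissibility-based semantics, on every system for which that statement is true (Corollary~\ref{cor:exact}). It also gives a version for all consistent systems, in which the strict rules are first rewritten and the strictly derivable formulas are counted as conclusions (Theorem~\ref{thm:all}). No new semantics for supports is needed.

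The argument in~\cite{cb} passes through five lemmas and two auxiliary properties of semantics for supports, and it runs separate defence arguments for single and for joint support. Ours reads one fact off the flattened graph and then uses defence once. The underlying idea, that defending a supporter forces the supported argument to be accepted, is that of \cite[Lemma~3.17]{cb}, and the argument for direct consistency is that of \cite[Lemma~4.4]{cb}. The rewriting of rules is the \emph{success} transformation from logic programming \cite[Definition~10]{bdfz}, applied exhaustively. Counting strictly derivable formulas as accepted parallels the requirement in~\cite{cf} that strict arguments be labelled \textit{IN}. Our proofs invoke no result from these papers.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:flat} recalls the flattening and proves the one lemma that we need. Section~\ref{sec:post} contains the theorems and examples, and Section~\ref{sec:concl} concludes.

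\section{Preliminaries on Arguments and Postulates}
\label{sec:prelim}

We work in the setting of~\cite{cb}, which has no preferences.

\begin{definition}
An \emph{argumentation framework} (AF) is a finite or infinite directed graph, whose edges $x\to y$ are called \emph{attacks}. A set $E$ of vertices \emph{defends} $x$ iff each attacker of $x$ has an attacker in $E$. The set $E$ is
\begin{itemize}
\item \emph{conflict-free} iff no member of $E$ attacks a member of $E$;
\item \emph{admissible} iff it is conflict-free and defends all its members;
\item \emph{complete} iff it is admissible and contains every vertex it defends;
\item \emph{grounded} (resp.\ \emph{preferred}) iff it is the least (resp.\ a maximal) complete set;
\item \emph{stable} iff it is conflict-free and every vertex outside $E$ has an attacker in $E$.
\end{itemize}
A \emph{semantics} $\sigma$ assigns to each AF a family of sets of vertices, its \emph{$\sigma$-extensions}. It is \emph{admissibility-based} iff all of these are admissible.
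\end{definition}

Stable sets are preferred~\cite{dung}. So the four \emph{standard semantics} (complete, grounded, preferred and stable) have only complete extensions.

\begin{definition}
Let $L$ be a language closed under $\neg$. An \emph{argumentation system} $\AS=(R_s,R_d,n)$ consists of a finite set $R_s$ of \emph{strict rules} $\varphi_1,\dots,\varphi_k\mapsto\varphi$, a finite set $R_d$ of \emph{defeasible rules} $\varphi_1,\dots,\varphi_k\Mapsto\varphi$, and a partial function $n$ from $R_d$ to $L$. Here $k\ge0$ and all formulas lie in $L$. The $\varphi_i$ are the \emph{antecedents} of the rule. We call $\varphi$ an \emph{axiom} of $\AS$ iff the rule ${}\mapsto\varphi$ belongs to $R_s$.
\end{definition}

\begin{definition}
\emph{Arguments} are generated inductively. If $A_1,\dots,A_k$ are arguments and $\Conc(A_1),\dots,\Conc(A_k)\mapsto\varphi$ is a strict rule, then $A=(A_1,\dots,A_k\mapsto\varphi)$ is an argument with $\Conc(A)=\varphi$. The same holds for defeasible rules, with $\Mapsto$ in place of $\mapsto$. The \emph{subarguments} of $A$ are $A$ itself and the subarguments of the $A_i$. An argument is \emph{defeasible} if it uses a defeasible rule, and \emph{strict} otherwise. We write $\Ar$ for the set of all arguments.
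\end{definition}

\begin{definition}
Write $\varphi=-\psi$ if one of the two formulas is the negation of the other. An argument $A$ \emph{undercuts} $B$ iff $\Conc(A)=-n(r)$ for a defeasible rule $r$ used in $B$. It \emph{rebuts} $B$ iff $\Conc(A)=-\Conc(B')$ for a defeasible subargument $B'$ of $B$.
\end{definition}

\begin{definition}
A set $C\subseteq L$ is \emph{consistent} iff it contains no pair $\varphi,\neg\varphi$. It is \emph{closed} under $R_s$ iff $\varphi\in C$ for every rule $\varphi_1,\dots,\varphi_k\mapsto\varphi$ in $R_s$ whose antecedents all lie in $C$. Its least closed superset is $\Cl_{R_s}(C)$. The postulates of \emph{closure}, \emph{direct consistency} and \emph{indirect consistency} require of a set $C$ of conclusions that $C$ be closed, that $C$ be consistent, and that $\Cl_{R_s}(C)$ be consistent, respectively.
\end{definition}

The conclusions of the strict arguments form the set $\Cl_{R_s}(\emptyset)$. The system $\AS$ is called \emph{consistent} iff this set is consistent. The postulates are required only of consistent systems.

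\section{Flattening Deductive Joint Support}
\label{sec:flat}

For every argument of the form $D=(A_1,\dots,A_k\mapsto\varphi)$, we say that $S=\{A_1,\dots,A_k\}$ \emph{supports} $D$, written $S\Rightarrow D$. In particular, at most one set supports a given argument. The following construction is that of \cite[Definitions~3.8, 3.12 and~3.14]{cb}, applied to this support relation.

\begin{definition}
\label{def:flat}
The \emph{flattening} $F(\AS)$ is obtained as follows. Start with the vertex set $\Ar$ and an attack $A\to B$ whenever $A$ undercuts or rebuts $B$. Below, $\bar x$ and $e(X)$ are fresh vertices, added when first mentioned.
\begin{enumerate}
\item For every support $S\Rightarrow D$, add the attack $D\to\bar D$. For each $A\in S$, add a \emph{joint attack} of the set $(S\setminus\{A\})\cup\{\bar D\}$ on $A$.
\item Replace each joint attack of a singleton $\{x\}$ on $A$ by $x\to A$. Replace each joint attack of a larger set $X$ on $A$ by the paths $x\to\bar x\to e(X)\to A$ for $x\in X$.
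\item For every support $S\Rightarrow D$ with $|S|>1$, let $D$ attack the vertices that $\bar{\bar D}$ attacks, and delete $\bar D$ and $\bar{\bar D}$.
\end{enumerate}
\end{definition}

Note that all undercuts and rebuttals remain attacks in $F(\AS)$, and that an argument gains a new attacker only if it belongs to a supporting set. Apart from this, the proofs need only the following property of the graph.

\begin{lemma}
\label{lem:guard}
Let $S\Rightarrow D$ and $A\in S$. In $F(\AS)$, the argument $A$ has an attacker $g$ such that every attacker of $g$ other than $D$ is attacked by a member of $S$.
\end{lemma}

\begin{proof}
Let $g$ be the vertex that carries the joint attack of $X=(S\setminus\{A\})\cup\{\bar D\}$ on $A$ after Step~2, i.e.\ $\bar D$ if $S=\{A\}$ and $e(X)$ otherwise. It survives Step~3, because $S$ is the only set supporting $D$. Its attackers are then $D$ and the surviving vertices $\bar B$ with $B\in S\setminus\{A\}$. Each such $\bar B$ is attacked by $B$.
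\end{proof}

\section{The Rationality Postulates and the Role of Axioms}
\label{sec:post}

We first prove the corrected theorem for Deductive ASPIC$-$ exactly as defined in~\cite{cb}. We then show what goes wrong with axioms and how to prevent it.

\begin{definition}
For a set $E$ of vertices of $F(\AS)$, let $\Conc(E)=\{\Conc(A)\mid A\in E\cap\Ar\}$. If $E$ is a $\sigma$-extension of $F(\AS)$, then $\Conc(E)$ is a \emph{set of DA$-$ conclusions of $\AS$ under $\supp(\sigma)$}.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\AS$ be consistent, let $E$ be admissible in $F(\AS)$, and let $C=\Conc(E)$. Then $C$ is consistent. Moreover, $C$ is closed iff it contains all axioms of $\AS$, and in that case it satisfies all three postulates.
\end{theorem}

\begin{proof}
If two arguments in $E$ had conclusions $\varphi$ and $\neg\varphi$, one of them would be defeasible, as $\AS$ is consistent. The other would rebut it, contradicting conflict-freeness. So $C$ is consistent, and if $C$ is closed, then $\Cl_{R_s}(C)=C$ is consistent too.

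It remains to show that $C$ is closed under every strict rule $\varphi_1,\dots,\varphi_k\mapsto\varphi$ with $k\ge1$, since closure under the other strict rules just means containing the axioms. Suppose that $A_1,\dots,A_k\in E$ have conclusions $\varphi_1,\dots,\varphi_k$, and put $D=(A_1,\dots,A_k\mapsto\varphi)$. Let $g$ be the attacker of $A_1$ that Lemma~\ref{lem:guard} provides for the support of $D$. As $E$ defends $A_1$, some $x\in E$ attacks $g$. As $E$ is conflict-free, no $A_i$ attacks $x$. Hence $x=D$, and so $\varphi\in C$.
\end{proof}

This determines the systems for which \cite[Theorem~4.6]{cb} is true.

\begin{corollary}
\label{cor:exact}
For a consistent system $\AS$, the following are equivalent:
\begin{enumerate}
\item[(a)] For every admissibility-based $\sigma$, every set of DA$-$ conclusions of $\AS$ under $\supp(\sigma)$ satisfies closure, direct consistency and indirect consistency.
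\item[(b)] $\AS$ has no axioms.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). Conversely, apply (a) to the semantics whose extensions are all admissible sets. The empty set is admissible, so $\emptyset$ is closed, which is (b).
\end{proof}

Restricting attention to the standard semantics does not remove the difficulty, because the flattening can create attacks on the argument for an axiom.

\begin{example}
\label{ex:counter}
Let $R_s=\{{}\mapsto p;\ p,q\mapsto r\}$ and $R_d=\{{}\Mapsto q;\ {}\Mapsto\neg r\}$, and let $n$ be empty. This system is consistent, since $\Cl_{R_s}(\emptyset)=\{p\}$. Its arguments are
\[
A=({}\mapsto p),\qquad B=({}\Mapsto q),\qquad D=(A,B\mapsto r),\qquad N=({}\Mapsto\neg r).
\]
Write $g_A=e(\{B,\bar D\})$ and $g_B=e(\{A,\bar D\})$. The flattening has eight vertices, and its attacks are
\[
A\to\bar A\to g_B\to B\to\bar B\to g_A\to A,\qquad
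D\to g_A,\qquad D\to g_B,\qquad D\leftrightarrow N.
\]
Every vertex is attacked, so the grounded extension is empty and its conclusions omit $p$. The set $\{N,\bar A,B,g_A\}$ is conflict-free, and its members attack $D$, $g_B$, $\bar B$ and $A$, respectively. It is therefore stable, preferred and complete. Its conclusions are $\{q,\neg r\}$, with closure $\{p,q,r,\neg r\}$. Thus closure fails under all four standard semantics, and indirect consistency fails under the complete, preferred and stable semantics.
\end{example}

The argument $A$ is attacked only because $p$ is an antecedent of a strict rule. That antecedent is redundant, since every closed set contains $p$. This suggests removing it.

\begin{definition}
Let $\AS=(R_s,R_d,n)$ and $T=\Cl_{R_s}(\emptyset)$. Obtain $R_s^*$ by deleting from each strict rule all antecedents that lie in $T$, and put $\AS^*=(R_s^*,R_d,n)$.
\end{definition}

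\begin{theorem}
\label{thm:all}
Let $\AS$ be any consistent system, and let $T=\Cl_{R_s}(\emptyset)$. Then $R_s$ and $R_s^*$ have the same closed sets. If $\sigma$ is admissibility-based and $C$ is a set of DA$-$ conclusions of $\AS^*$ under $\supp(\sigma)$, then:
\begin{enumerate}
\item[(a)] $C\cup T$ satisfies all three postulates. In particular, $C$ satisfies direct and indirect consistency.
\item[(b)] If all $\sigma$-extensions are complete, as for the four standard semantics, then $T\subseteq C$, so $C$ itself satisfies all three postulates.
\end{enumerate}
\end{theorem}

\begin{proof}
A set closed under $R_s^*$ is closed under $R_s$, whose rules only have additional antecedents. A set closed under $R_s$ contains $T$, hence all deleted antecedents, and so is closed under $R_s^*$. In particular $\Cl_{R_s^*}(\emptyset)=T$, and $\AS^*$ is consistent.

Let $C=\Conc(E)$ for a $\sigma$-extension $E$ of $F(\AS^*)$, and let $U$ be the set of arguments of $\AS^*$ of the form $({}\mapsto\varphi)$. These arguments are strict, so they are neither undercut nor rebutted. Their conclusions lie in $T$, which contains no antecedent of a rule in $R_s^*$, so they belong to no supporting set. Hence they have no attackers in $F(\AS^*)$. They also attack no member of $E$, since $E$ could not defend that member. So $E\cup U$ is admissible.

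The set $\Conc(E\cup U)$ contains all axioms of $\AS^*$, so it is closed and consistent by Theorem~\ref{thm:main}. Being closed, it contains $T$, and since $\Conc(U)\subseteq T$, it equals $C\cup T$. This proves (a). A complete $E$ contains all unattacked vertices, so that $E\cup U=E$, which proves (b).
\end{proof}

If $\AS$ has no axioms, then $T=\emptyset$ and $\AS^*=\AS$, so (a) is the original statement. In general the addition of $T$ in (a) cannot be dropped, whatever flattening is used, because the empty set is admissible in every AF.

\begin{example}
For the system of Example~\ref{ex:counter}, the rewritten strict rules are ${}\mapsto p$ and $q\mapsto r$. The argument $D$ is replaced by $G=(B\mapsto r)$, and the attacks of $F(\AS^*)$ are
\[
A\to\bar A,\qquad N\leftrightarrow G,\qquad G\to\bar G\to B.
\]
The complete extensions are $\{A\}$, $\{A,B,G\}$ and $\{A,N,\bar G\}$. Their conclusions are $\{p\}$, $\{p,q,r\}$ and $\{p,\neg r\}$. Each of these sets is consistent and closed under the original strict rules.

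In the tandem example of \cite[Example~4.7]{cb}, the formulas in $T$ occur as antecedents of defeasible rules only. There $\AS^*=\AS$, so Theorem~\ref{thm:all}(b) gives the postulates under the standard semantics without any computation of extensions.
\end{example}

\section{Conclusion and Future Work}
\label{sec:concl}

Closure of Deductive ASPIC$-$ under strict rules with at least one antecedent follows from a single use of defence and conflict-freeness. Axioms are the only obstruction to the theorem of Cramer and Bhadra. For consistent systems and the four standard semantics, deleting strictly derivable antecedents from the strict rules removes this obstruction. For arbitrary admissibility-based semantics, one must also count the strictly derivable formulas among the conclusions.

We have not treated preferences, non-interference or crash resistance, all of which Cramer and Friese~\cite{cf} cover with their labelling semantics. It would be interesting to know whether their results can also be reached by a flattening, so that the existing semantics for AFs could be reused.

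\end{document}
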